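# Quantile Filtering in $\widetilde O(H^{2/3})$ Policy Evaluations under Reversible Behavior and Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for iterative offline reinforcement learning require a number of policy evaluations at least linear in the effective horizon $H$. We show that fewer can suffice when the behavior policy induces a reversible Markov chain. Our algorithm, stopped filtered imitation learning (SFIL), uses $\widetilde O((C\Lambda)^{1/3}H^{2/3}/\varepsilon)$ evaluations when $C\Lambda\le H$. It returns a quantile filtered policy within $\varepsilon$ of every filtered policy with coverage coefficient at most $C$. Here $\Lambda$ is a logarithmic measure of nonstationarity, equal to $1$ for stationary data. Evaluations may bootstrap from earlier critics and must have inverse polynomial accuracy in sup norm.

We also prove lower bounds for algorithms that weight actions by critic values of this accuracy. With constant $C$ and $\Lambda$, they need $\widetilde\Omega(H)$ evaluations without reversibility and $\widetilde\Omega(\sqrt H)$ with it. Plain iterated quantile filtering can need $\Omega(H)$ evaluations even with reversibility and exact critics.

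## 1 Introduction

An offline RL algorithm must decide how many times to evaluate and improve its policy. Brandfonbrener et al. (2021b) studied both extremes with quantile filtered imitation learning (QFIL), which imitates the logged actions whose values exceed a state-dependent quantile. A single step did well on locomotion, while the larger mazes required iteration. Their theory covers one step, and they asked for guarantees on the iterative algorithm.

A maze shows the difficulty. The data may contain every piece of a good route without containing the route itself. Each improvement step can extend the route by as little as one decision, and the usual bounds accordingly ask for at least $H=1/(1-\gamma)$ steps. We ask whether data that cover a good policy allow fewer.

Coverage alone is not enough, but it becomes enough when the behavior is *reversible*, as a random walk in a maze is. We make three contributions.

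1. **An upper bound.** For reversible behavior, SFIL competes with every covered, filtered policy after $\widetilde O(H^{2/3}/\varepsilon)$ evaluations, when the coverage and nonstationarity coefficients are bounded. The dynamics may be stochastic. No other policy needs to be reversible, and there is no dependence on the number of states or on a mixing time.
2. **Lower bounds.** For algorithms that weight actions by critics of inverse polynomial accuracy, dropping either reversibility or bounded coverage restores a nearly linear cost. With both, about $\sqrt H$ evaluations are still necessary.
3. **A separation.** Iterating QFIL can take $\Omega(H)$ steps under the assumptions of our upper bound, even with exact critics.

These results count calls to a uniformly accurate evaluation routine that can bootstrap from earlier critics. They are not sample complexity bounds. We do not close the gap between the exponents $1/2$ and $2/3$.

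## 2 Setup

Consider an MDP with countably many states, finitely many actions, transitions $P$, rewards $r\in[0,1]$, initial distribution $\rho$ and horizon $H=1/(1-\gamma)\ge2$. We normalize values to $[0,1]$. For a function $V$ of the state, let
$$
Q^V(s,a)=\frac{r(s,a)}H+\gamma PV(s,a),\qquad T^\pi V(s)=\mathbb E_{a\sim\pi|s}[Q^V(s,a)].
$$
The value $V^\pi$ is the fixed point of $T^\pi$, and $J(\pi)=\mathbb E_\rho V^\pi$. We write $P^\pi$ for the state transition kernel of $\pi$ and $d_\pi$ for its normalized discounted state distribution. The behavior policy $\beta$ is known.

**Evaluation.** We follow the modified policy iteration template of Brandfonbrener et al. (2021a,b), in which evaluation can use an earlier critic. One *evaluation* takes a policy $\pi$, stopping probabilities $p(s)\in[0,1]$ and payoffs $y(s)$. Each payoff must lie between the smallest and largest values that earlier critics give to $s$. The first evaluation has $p=0$. The routine solves the linear equation
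$$
u=p\,y+(1-p)\,T^\pi u. \tag{1}
$$
It returns a critic $\hat u\in[0,1]$ with $\|\hat u-u\|_\infty\le\zeta$, together with $Q^{\hat u}$. The errors may be adversarial.

Taking $p=0$ gives ordinary policy evaluation. In general, (1) is a $\lambda$-return with a state-dependent $\lambda$: we run $\pi$ until it stops, and then bootstrap.

## 3 Our algorithm: Stopped Filtered Imitation Learning (SFIL)

We first define the two ingredients of SFIL, and then give the algorithm and its guarantee.

### 3.1 Filtered policies and stopped values

Fix a quantile $\tau\in(0,1)$ and put $B=1/(1-\tau)$. The *filtered policies* are
$$
\Pi_\tau=\{\pi:\ \pi(a|s)\le B\beta(a|s)\text{ for all }s,a\}.
$$
These are exactly the policies obtained by keeping a $1-\tau$ fraction of the behavior's actions at every state, possibly at random, and imitating what remains.

The QFIL policy $\mathrm{qfil}(V)$ keeps the top $1-\tau$ fraction according to $Q^V$. Actions tied at the quantile are kept with equal probability. This policy maximizes $T^\pi V$ over $\Pi_\tau$ at every state. Its gain
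$$
m^V=T^{\mathrm{qfil}(V)}V-T^\beta V\ge0
$$
is the Wasserstein term in the one-step bound of Brandfonbrener et al. (2021b).

The *stopped value* $\mathsf S(\pi,g)$ is the unique bounded solution of
$$
v=\max\{g,T^\pi v\}.
$$
It is the value of following $\pi$ and stopping optimally for a payoff $g$. It is also the smallest bounded $v\ge g$ with $v\ge T^\pi v$. This equation is nonlinear, but few evaluations suffice to solve it.

**Proposition 1.** *Let $g$ be a pointwise maximum of earlier critics, let $\xi\in(0,1]$, and suppose $\zeta\le\xi^2/(100H^2)$. Then $O(\log^2(H/\xi))$ evaluations of $\pi$ produce a critic $\widehat{\mathsf S}(\pi,g)$ within $\xi$ of $\mathsf S(\pi,g)$ in sup norm.*

The proof is in Appendix A.

### 3.2 The SFIL policy improvement operator

**Algorithm 1 (SFIL).** The inputs are $\tau$, a number of rounds $K$ and a step size $\eta\in\{1,2,4,\dots\}$. Set
$$
\Omega=\{2,1,\tfrac12,\dots,\tfrac1\eta\},\qquad n=|\Omega|=2+\log_2\eta,\qquad c=\frac1{6K^2},\qquad \xi=\frac c{2H}.
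$$
Evaluate $\beta$ to obtain $V_0$, and set $\nu_0=\beta$. For $k=0,\dots,K-1$:

1. **Propose.** At every state let
$$
\pi_k=\arg\max_{\pi\in\Pi_\tau}\ \big\{\eta\,T^\pi V_k-\mathrm{KL}(\pi\|\nu_k)\big\}.
$$
Compute $W_k=\widehat{\mathsf S}(\pi_k,V_k)$.
2. **Correct.** Let $\delta_k=Q^{W_k}-Q^{V_k}+\gamma c$ and
$$
\nu_{k+1}(a|s)\propto\pi_k(a|s)\,(1+\eta\delta_k(s,a)).
$$
3. **Probe.** Write $m_k=m^{V_k}$. For each $\omega\in\Omega$ let
$$
\theta_{k,\omega}=\frac{\min(m_k,\omega)}{6B\omega},\qquad \sigma_{k,\omega}=(1-\theta_{k,\omega})\,\beta+\theta_{k,\omega}\,\mathrm{qfil}(V_k).
$$
Compute $W_{k,\omega}=\widehat{\mathsf S}(\sigma_{k,\omega},V_k)$.
4. **Spread.** Compute $V_{k+1}=\widehat{\mathsf S}\big(\beta,\ \max\{W_k,\max_\omega W_{k,\omega}\}\big)$.

Return $\hat\pi=\mathrm{qfil}(V_K)$.

Every evaluated policy lies in $\Pi_\tau$. In particular, $\pi_k=\min\{B\beta,\ \nu_ke^{\eta Q^{V_k}}/z\}$ for a state-dependent normalizer $z$.

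Steps 1 and 2 accumulate information about good actions across rounds. Step 3 applies the quantile filter with a probability proportional to its gain. Step 4 passes improvements to the states from which the behavior can reach them.

### 3.3 Theoretical analysis

We use the following assumptions and definitions.

1. **Reversibility.** There are weights $\mu(s)>0$, not necessarily summable, such that
$$
\mu(s)P^\beta(s'|s)=\mu(s')P^\beta(s|s').
$$
2. **Nonstationarity.** The function $h=d_\beta/\mu$ is bounded, and
$$
\Lambda=1+\mathbb E_{s\sim d_\beta}\log\frac{\|h\|_\infty}{h(s)}<\infty.
$$
3. **Single-policy coverage.** The comparator $\pi^*$ lies in $\Pi_\tau$, has $d_{\pi^*}\ll d_\beta$, and satisfies
$$
B\;\mathbb E_{d_\beta}\big[(d_{\pi^*}/d_\beta)^2\big]\le C.
$$
4. **Accuracy.** Evaluations have error $\zeta\le(11HK)^{-4}$.

If $\rho\propto\mu$, then $\Lambda=1$. If $\mu$ is a probability distribution, then $\Lambda\le1+\log\|\rho/\mu\|_\infty$. For example, simple random walk on a connected graph with $E$ edges has $\Lambda\le1+\log(2E)$ from any start.

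**Theorem 2.** *SFIL uses $O(nK\log^2(HK))$ evaluations. Under the assumptions above,*
$$
J(\pi^*)-J(\hat\pi)\le\frac1K\left(1+\frac{H\log B}{\eta}+59\,n\sqrt{\eta\,C\Lambda H}\right). \tag{2}
$$
*If $C\Lambda\le H$ and $\eta$ is the largest power of two not exceeding $(H/(C\Lambda))^{1/3}$, then*
$$
J(\pi^*)-J(\hat\pi)\le\frac{150\,(C\Lambda)^{1/3}H^{2/3}\log_2H}{K}.
$$
*In this case error $\varepsilon$ requires only $\widetilde O((C\Lambda)^{1/3}H^{2/3}/\varepsilon)$ evaluations.*

The proof is in Appendix B. The bound holds for all comparators at once. Choosing $\eta$ of order $H^{1/3}$ gives the same horizon exponent without knowledge of $C$ or $\Lambda$.

The term $H\log B/\eta$ is the cost of learning the comparator's actions at $H$ successive decisions. It favors a large step size.

The last term in (2) is the cost of rounds in which the critic changes too quickly for that step size. Values only rise, up to evaluation error, so a state can gain more than $1/\eta$ in only $O(\eta)$ rounds. This alone does not help, because a steep front of new value can travel along the comparator's route and disrupt a different state in every round.

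The probes limit how steep such a front can be: where the value rises, either the quantile gain is small or the rise uses up Dirichlet energy. Under reversibility these energy increments telescope, so all rounds share one budget of order $\Lambda/H$.

## 4 Related work

**Iteration complexity.** Policy iteration contracts at rate $\gamma$ (see Scherrer, 2016), and this rate is optimal for policy mirror descent in general MDPs (Johnson et al., 2023). The natural policy gradient bound of Agarwal et al. (2021) also needs order $H$ rounds for constant normalized error. The same is true of the guarantees under single-policy coverage in Scherrer (2014) and Xie et al. (2021). Müller and Cayci (2024) bound the error of the continuous-time flow by a policy divergence, which can be of order $H$ under our assumptions.

Laidlaw et al. (2024) study environments where a few backups of the random policy's value already suffice. Xi and Xie (2026) study the horizon dependence of offline sample complexity, a different resource. To our knowledge, no earlier result derives a sublinear number of evaluations from reversibility of the behavior and single-policy coverage.

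**Reversibility.** The closest positive result is due to Goyal and Grand-Clément (2023), who accelerate the *evaluation* of a reversible policy to order $\sqrt H$ backups. Our result concerns control, and our unit of cost is a whole evaluation. Anantharam (2022) studies MDPs in which all policies are reversible. Here the comparator may move steadily in one direction.

**Techniques.** Several ingredients come from earlier work.

- Optimal stopping inside policy iteration appears in Sutton et al. (1999) and Bertsekas and Yu (2012).
- Proposition 1 combines penalization (Forsyth and Vetzal, 2002) with a sup-norm Newton analysis in the spirit of Cohen et al. (2017). Chen and Goldberg (2018) give a different expansion for optimal stopping whose depth is independent of the horizon.
- Steps 1 and 2 use state-wise online learning (Even-Dar et al., 2009), an extragradient step (Nemirovski, 2004) and linear multiplicative weights (Cesa-Bianchi et al., 2007).
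- The logarithmic transform in Lemma 6 follows Moser (1961), and its energy identities are standard potential theory.
- Charging the failures of a large multiplicative step to an energy increase is reminiscent of the electrical flow method of Christiano et al. (2011).

## 5 Lower bounds on a synthetic problem

Call an algorithm *value-weighted* if every policy it evaluates or returns has the form $\pi(a|s)=\beta(a|s)w(s,a)$, where two actions at a state get the same weight whenever every earlier critic gives them equal Q values. Subject to this and the rules of Section 2, the choices of $w,p,y$ are arbitrary. They may even depend on the true MDP. The class includes QFIL, exponential advantage weighting, natural policy gradient started at $\beta$, and SFIL.

Our examples are corridors with
$$
\mathcal S=\mathbb Z,\qquad s'=s+a,\qquad r(s,a)=\mathbf 1[s\ge0],\qquad\rho(s)\propto e^{-|s|/(8H)}.
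$$
The comparator always plays $a=+1$. Counting measure is invariant for each behavior below, and we use it as $\mu$ in the definition of $\Lambda$.

**Theorem 3.** *Let $H$ be sufficiently large and $0<\zeta\le1/e$. In each case below, $\Lambda\le4$ and the coverage assumption holds with $C=5B/2$.*

*(a) **Irreversible behavior.** Let $B=2$ and let $\beta$ be uniform on $\{+1,-2\}$. There is a $\zeta$-accurate evaluation routine with which every value-weighted algorithm needs at least $H/(16\log(1/\zeta))$ evaluations to reach error $1/200$.*

*(b) **Reversible behavior.** Let $2\le B\le H$. Let $\beta$ play each of $\pm1$ with probability $1/B$, and $0$ otherwise. The same conclusion holds with $\sqrt{BH}/(6\log(1/\zeta))$ evaluations.*

*(c) **Iterated QFIL.** Take (b) with $B=2$, and change the reward on $s<0$ to $(1-e^{s/H})/H$. The exact iteration $\pi_0=\beta$, $\pi_{k+1}=\mathrm{qfil}(V^{\pi_k})$ has error greater than $1/200$ for all $1\le k\le H/2$.*

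The proof is in Appendix C. Part (a) shows that reversibility cannot be dropped from Theorem 2.

Part (b) identifies how much coverage is needed. Suppose that the behavior is reversible, $\Lambda$ is bounded, $\zeta$ is a sufficiently small inverse polynomial, and $C$ is of order $H^a$ with $0\le a\le1$. The optimal horizon exponent for value-weighted algorithms at error $1/200$ then lies between $(1+a)/2$ and $(2+a)/3$. It is below one exactly when $a<1$.

## 6 Discussion

A reversible behavior policy that covers a good comparator lets filtered imitation improve in polynomially fewer evaluations than the horizon, provided $\Lambda$ is bounded and the critics are uniformly accurate. Repeating the quantile filter does not achieve this. SFIL does so by retaining information across rounds and using the behavior policy to spread each improvement.

Two questions remain open. One is the exact exponent between $1/2$ and $2/3$. The other is whether the speedup survives when critics are accurate only on the data distribution.

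## A Proof of Proposition 1

We replace the stopping constraint by a penalty and tighten the penalty gradually. One evaluation per penalty level is enough to track the solution.

Write $T=T^\pi$ and $v=\mathsf S(\pi,g)$. Put
$$
\alpha=\frac\xi{2H}\le\frac14,\qquad \ell=\log(1+2/\alpha^3).
$$
Then $\ell\ge4$, $\alpha\ell\le2$ and $\zeta\le\alpha^2/25$. For $\omega\in[\alpha^2/2,2]$, define
$$
\psi_\omega(x)=\begin{cases}\alpha x,&x\le0,\\ \alpha\omega(e^{x/\omega}-1),&x>0,\end{cases}
$$
and consider
$$
u=Tu+\psi_\omega(g-u). \tag{3}
$$
The map $z\mapsto z-\psi_\omega(g(s)-z)$ fixes $g(s)$ and has an increasing, $1$-Lipschitz inverse. Thus (3) is the fixed point equation of a monotone $\gamma$-contraction. It has a unique bounded solution $u_\omega$, which lies above every bounded subsolution and below every bounded supersolution.

Comparing with the constants $0$ and $1$ gives $u_\omega\in[0,1]$. Hence $\psi_\omega(g-u_\omega)\le1$, and
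$$
g-u_\omega\le\omega\ell. \tag{4}
$$

**Penalty error.** Since $v$ is a supersolution of (3), we have $u_\omega\le v$. Also $u_\omega\ge Tu_\omega-\alpha$. By this and (4), the function $u_\omega+\max(H\alpha,\omega\ell)$ dominates both $g$ and its own image under $T$. It therefore dominates $v$. For $\omega\le\alpha^2$ we obtain
$$
\|u_\omega-v\|_\infty\le H\alpha=\xi/2. \tag{5}
$$

**Changing the penalty.** Let $q=1-1/(4\ell)>0.9$, and suppose $q\omega\ge\alpha^2/2$. We claim that
$$
u_\omega\le u_{q\omega}\le u_\omega+\omega/4. \tag{6}
$$
The first inequality follows from $\psi_{q\omega}\ge\psi_\omega$. For the second, by (4) it suffices to show that $\psi_{q\omega}(x-\omega/4)\le\psi_\omega(x)$ whenever $x\le\omega\ell$. For such $x$ we have $x-\omega/4\le qx$.

- If $x\ge0$, the left side is at most $\psi_{q\omega}(qx)=q\psi_\omega(x)$.
- If $x<0$, both sides lie on the same increasing linear branch.

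**One Newton step.** Suppose $\|u-u_\omega\|_\infty\le\omega/2$. At each state, set
$$
x=g-u,\qquad\lambda=\psi_\omega'(x),\qquad p=\frac\lambda{1+\lambda},\qquad y=u+\frac{\psi_\omega(x)}\lambda.
$$
The payoff $y$ lies between $u$ and $g$. It is therefore allowed whenever $u$ is an earlier critic or equals $g$. The exact solution of (1) satisfies
$$
u^+=Tu^++\psi_\omega(x)+\lambda(u-u^+).
$$
Write $d=u_\omega-u$ and $d^+=u_\omega-u^+$. Subtracting from (3) gives
$$
d^+=(1-p)\gamma P^\pi d^++p\,\frac{\psi_\omega(x-d)-\psi_\omega(x)+\lambda d}{\lambda}.
$$
The function $\psi_\omega$ is convex, and $\log\psi_\omega'$ is $1/\omega$-Lipschitz. The fraction therefore lies between $0$ and $\omega(e^{1/2}-3/2)<0.15\,\omega$. Unrolling the equation gives $0\le d^+\le0.15\,\omega$.

**Conclusion.** Start with $\omega=2$ and $u=g$. Perform one Newton step, replace $u$ by the returned critic, and stop if $\omega\le\alpha^2$. Otherwise replace $\omega$ by $q\omega$ and repeat.

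We always have $\omega\ge0.9\alpha^2\ge20\zeta$, so each critic is within $0.2\,\omega$ of $u_\omega$. If we continue, (6) places it within $0.45\,\omega\le q\omega/2$ of $u_{q\omega}$, as the next step requires. The procedure stops after $O(\ell^2)$ evaluations. By (5), its error is at most $\xi/2+0.2\alpha^2\le\xi$. ∎

## B Proof of Theorem 2

We use three lemmas. The first removes evaluation error, the second bounds the regret, and the third controls the error term in that bound. Only the third uses reversibility.

The accuracy assumption implies $\zeta\le\xi^2/(100H^2)$, so Proposition 1 applies to every stopped value. There are $n+2$ of these per round, which gives the evaluation count.

Define shifted critics by
$$
v_k=V_k+(2k+1)c,\qquad w_k=W_k+(2k+2)c,\qquad w_{k,\omega}=W_{k,\omega}+(2k+2)c.
$$
Adding a constant to $V_k$ does not change $\pi_k$, $m_k$ or $\sigma_{k,\omega}$. Moreover, $\delta_k=\gamma P(w_k-v_k)$.

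**Lemma 4 (Monotonicity).** *The functions $w_k$ and $w_{k,\omega}$ lie between $v_k$ and $v_{k+1}$, and $0\le v_k\le2$. Furthermore,*
$$
v_k\ge T^\beta v_k,\qquad w_k\ge T^{\pi_k}w_k,\qquad w_{k,\omega}\ge T^{\sigma_{k,\omega}}w_{k,\omega}, \tag{7}
$$
*and $V^{\hat\pi}\ge v_K-1/K$.*

*Proof.* A critic $X=\widehat{\mathsf S}(\pi,g)$ satisfies $X\ge g-\xi$ and $T^\pi X\le X+2\xi$. The latter also holds for $X=V_0$ and $\pi=\beta$. The ordering follows from $c\ge\xi$, and (7) follows from $c/H=2\xi$. The bound $v_k\le2$ follows from $(2K+1)c\le1/2$.

Let $T_\tau=\max_{\pi\in\Pi_\tau}T^\pi$. Say that $g$ has *defect* $e\ge0$ if $g\le T_\tau g+e$. Pointwise maxima preserve this property. So does $g\mapsto\mathsf S(\pi,g)$ for $\pi\in\Pi_\tau$, because the stopped value dominates $g$ and at each state equals either $g$ or its own backup.

An error of $\xi$ increases the defect by at most $2\xi$. Since $V^\beta$ has defect zero, $V_K$ has defect $(4K+2)\xi$. Using $T^{\hat\pi}V_K=T_\tau V_K$, we obtain
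$$
V^{\hat\pi}\ge V_K-H(4K+2)\xi=v_K-2(2K+1)c\ge v_K-1/K.\qquad∎
$$

Write $\Delta_k=v_{k+1}-v_k$. Then $\Delta_k\ge0$ and $\sum_k\Delta_k\le2$.

**Lemma 5 (Regret).** *For every $\pi^*\in\Pi_\tau$,*
$$
K\big(J(\pi^*)-\mathbb E_\rho v_K\big)\le\frac{H\log B}\eta+H\sum_{k<K}\mathbb E_{d_{\pi^*}}\big[\min(m_k,\Delta_k)\min(1,\eta\Delta_k)\big].
$$

*Proof.* Fix $k$ and put
$$
U=w_k-v_k,\qquad f=\log(1+\eta U),\qquad G=T^{\pi_k}v_k-v_k.
$$
By (7),
$$
U\ge G+\gamma P^{\pi_k}U. \tag{8}
$$
Thus $G\le U\le\Delta_k$. We also have $G\le m_k$, because $v_k\ge T^\beta v_k$ and $\pi_k\in\Pi_\tau$.

**Proposal.** At each state, first-order optimality of $\pi_k$ and $\mathrm{KL}(\pi_k\|\nu_k)\ge0$ give
$$
\mathbb E_{a\sim\pi^*}\log\frac{\pi_k}{\nu_k}\ge\eta\big(T^{\pi^*}v_k-v_k-G\big).
$$

**Correction.** Concavity gives $\log(1+\eta\gamma PU)\ge\gamma Pf$. By (8), the logarithm of the normalizer of $\nu_{k+1}$ satisfies
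$$
\log(1+\eta\gamma P^{\pi_k}U)\le\log(1+\eta U-\eta G)\le f-\frac{\eta G}{1+\eta U}.
$$
Adding the two updates yields
$$
\mathbb E_{a\sim\pi^*}\log\frac{\nu_{k+1}}{\nu_k}\ge\eta(T^{\pi^*}v_k-v_k)+(\gamma P^{\pi^*}f-f)-\eta G\,\frac{\eta U}{1+\eta U}. \tag{9}
$$

**Summation.** At each state, the left side of (9) sums over $k$ to at most $\mathrm{KL}(\pi^*\|\beta)\le\log B$.

Now average over $d_{\pi^*}$. By the flow equation $d_{\pi^*}=\rho/H+\gamma d_{\pi^*}P^{\pi^*}$, the first two terms on the right have total mean
$$
\frac{\eta(J(\pi^*)-\mathbb E_\rho v_k)-\mathbb E_\rho f}{H}\ge\frac\eta H\big(J(\pi^*)-\mathbb E_\rho v_K\big).
$$
Here we used $f\le\eta U$ and $w_k\le v_K$. The last term of (9) is at least $-\eta\min(m_k,\Delta_k)\min(1,\eta\Delta_k)$. Multiplying by $H/\eta$ finishes the proof. ∎

**Lemma 6 (Energy).** *If $\beta$ is reversible, then*
$$
\sum_{k<K}\mathbb E_{d_\beta}\big[\min(m_k,\Delta_k)^2\min(1,\eta\Delta_k)\big]\le\frac{1728\,Bn^2\Lambda}{H}.
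$$

*Proof.* We first bound the total energy increase on a level set of $h$. We then use the probes to charge the left side to this increase, and finally integrate over level sets.

Let $L=I-\gamma P^\beta$ and $\langle f,g\rangle=\sum_s\mu(s)f(s)g(s)$. Reversibility gives $\langle f,Lg\rangle=\langle Lf,g\rangle$ when $f$ is $\mu$-integrable and $g$ is bounded. It also turns the flow equation for $d_\beta$ into $Lh=\rho/(H\mu)\ge0$.

**Energy budget.** Fix $t>0$ and define
$$
b=\frac{2h}t,\qquad \bar v_k=\min(v_k,b),\qquad D_k=\bar v_{k+1}-\bar v_k,\qquad \kappa_k=L\bar v_k.
$$
These functions are bounded and $\mu$-integrable. Both $Lv_k$ and $Lb$ are nonnegative, the former by (7). Taking a minimum preserves this property, so $\kappa_k\ge0$. On $\{h\ge t\}$ we have $b\ge2$, and therefore $D_k=\Delta_k$.

Let $E_k=\langle D_k,\kappa_k+\kappa_{k+1}\rangle$. Since $LD_k=\kappa_{k+1}-\kappa_k$,
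$$
|LD_k|\le\kappa_k+\kappa_{k+1},\qquad\langle D_k,LD_k\rangle\le E_k. \tag{10}
$$
The symmetry of $L$ gives $E_k=\langle\bar v_{k+1},L\bar v_{k+1}\rangle-\langle\bar v_k,L\bar v_k\rangle$. Consequently,
$$
\sum_{k<K}E_k\le\langle\bar v_K,\kappa_K\rangle\le2\langle1,\kappa_K\rangle=\frac2H\langle1,\bar v_K\rangle\le\frac4H\big\langle1,\min(1,h/t)\big\rangle. \tag{11}
$$

**One probe.** Fix $k$ and $\omega$, and drop these indices from $D,E,\kappa,m,\theta,\sigma$. Put
$$
Z=\min(w_{k,\omega},b)-\bar v_k,\qquad f=\log(1+Z/\omega).
$$
Everywhere we have $0\le Z\le D$ and $Z\le w_{k,\omega}-v_k$. We claim that at every state with $D\le2\omega$,
$$
\mathbf 1[h\ge t]\,\frac{\min(m,\omega)^2}{36B\omega^2}\le\frac\kappa\omega+Lf. \tag{12}
$$

First consider a state where $w_{k,\omega}\le b$. This includes every state with $h\ge t$. At such a state, $Z=w_{k,\omega}-v_k$ and $\bar v_k=v_k$. Hence $\kappa\ge Lv_k\ge v_k-T^\beta v_k$. Since $T^\sigma v_k=T^\beta v_k+\theta m$, inequality (7) gives
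$$
Z\ge\theta m-\kappa+\gamma P^\sigma Z. \tag{13}
$$

Write $\sigma/\beta=1+\theta X$. Then $X\ge-1$, $\mathbb E_\beta X=0$ and $\mathbb E_\beta X^2\le B$. We have $\theta\le1/2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Thus $\mathrm{KL}(\beta\|\sigma)\le B\theta^2$.

Apply Jensen's inequality, first over actions after a change of measure and then over transitions. Together with (13), this gives
$$
\gamma P^\beta f-B\theta^2\le\log\Big(1+\frac{\gamma P^\sigma Z}\omega\Big)\le f+\frac{\kappa-\theta m}{\omega+Z}.
$$
Since $\omega\le\omega+Z\le3\omega$, we conclude that
$$
\frac\kappa\omega+Lf\ge\frac{\theta m}{3\omega}-B\theta^2\ge\frac{\min(m,\omega)^2}{36B\omega^2}.
$$

Next consider a state where $w_{k,\omega}>b$. There we have
$$
\min(w_{k,\omega},b)=b\ge\gamma P^\beta b\ge\gamma P^\beta\min(w_{k,\omega},b).
$$
Thus (13) holds with $\theta$ replaced by $0$ and $\sigma$ by $\beta$. The same calculation gives $\kappa/\omega+Lf\ge0$, which proves (12).

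**Selecting a scale.** For $x\ge0$, let $\varphi(x)=x(2-x)_+^2$. It vanishes for $x\ge2$ and satisfies
$$
0\le\varphi(x)\le4x,\qquad|\varphi'|\le4,\qquad\varphi(y)\ge\varphi(x)+\varphi'(x)(y-x)-4(y-x)^2.
$$
Set $\Phi=\varphi(D/\omega)$ and
$$
\Gamma(s)=\gamma\,\mathbb E_{s'\sim P^\beta|s}\big[(D(s')-D(s))^2\big]+(1-\gamma)D(s)^2.
$$
Expanding the square and using (10) gives $\langle1,\Gamma\rangle\le2\langle D,LD\rangle\le2E$.

Apply the last inequality for $\varphi$ with $x=D(s)/\omega$. Take $y=D(s')/\omega$ with probability $\gamma$, and $y=0$ otherwise. Averaging gives
$$
L\Phi\le\frac{4|LD|}\omega+\frac{4\Gamma}{\omega^2}.
$$
We know that $0\le f\le D/\omega$ and $f\le\log(1+2\eta)$. By symmetry of $L$ and (10),
$$
\langle\Phi,Lf\rangle=\langle L\Phi,f\rangle\le\frac{(4+8\log(1+2\eta))E}{\omega^2}.
$$
Also $\langle\Phi,\kappa\rangle/\omega\le4E/\omega^2$. Multiply (12) by $\Phi$ and sum against $\mu$. Since $8+8\log(1+2\eta)\le12n$, we obtain
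$$
\big\langle\mathbf 1[h\ge t],\ \varphi(D_k/\omega)\min(m_k,\omega)^2\big\rangle\le432\,BnE_k. \tag{14}
$$

**Combining the scales.** At a given state, take the smallest $\omega\in\Omega$ with $\Delta_k\le\omega$.

- If $\omega=1/\eta$, then $\varphi(\Delta_k/\omega)\ge\eta\Delta_k$.
- Otherwise $\Delta_k/\omega\in(1/2,1]$, and $\varphi\ge1$ on this interval.

In both cases,
$$
\min(m_k,\Delta_k)^2\min(1,\eta\Delta_k)\le\sum_{\omega\in\Omega}\varphi(\Delta_k/\omega)\min(m_k,\omega)^2.
$$
Summing (14) over $\omega$ and $k$, and applying (11), gives
$$
\sum_{k<K}\big\langle\mathbf 1[h\ge t],\ \min(m_k,\Delta_k)^2\min(1,\eta\Delta_k)\big\rangle\le\frac{1728\,Bn^2}H\big\langle1,\min(1,h/t)\big\rangle.
$$
Integrate over $t\in(0,\|h\|_\infty]$. The indicator integrates to $h$, and $\min(1,h/t)$ integrates to $h\,(1+\log(\|h\|_\infty/h))$. Since $\mu h=d_\beta$, the lemma follows. ∎

*Proof of Theorem 2.* At every state, $\sum_k\min(1,\eta\Delta_k)\le2\eta$. Cauchy–Schwarz over states and rounds, the coverage assumption and Lemma 6 give
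$$
\sum_{k<K}\mathbb E_{d_{\pi^*}}\big[\min(m_k,\Delta_k)\min(1,\eta\Delta_k)\big]
\le\sqrt{\frac{2\eta C}B}\sqrt{\frac{1728\,Bn^2\Lambda}H}\le59\,n\sqrt{\frac{\eta C\Lambda}H}.
$$
Lemmas 4 and 5 now imply (2).

For the stated choice of $\eta$, put $M=(C\Lambda H^2)^{1/3}$. Then $H/\eta\le2M$ and $\sqrt{\eta C\Lambda H}\le M$. We also have $B\le C\le H$ and $n\le\frac73\log_2H$. Substitution gives the second bound. ∎

## C Proof of Theorem 3

**Coverage.** Both $\beta$ and $\pi^*$ are translation invariant and move at most two positions per step. For either policy, the state distribution at time $j$ lies between $e^{-j/(4H)}\rho$ and $e^{j/(4H)}\rho$. Summing with weights $(1-\gamma)\gamma^j$ gives
$$
\tfrac45\rho\le d_\beta,\ d_{\pi^*}\le2\rho.
$$
Thus $\mathbb E_{d_\beta}[(d_{\pi^*}/d_\beta)^2]\le\|d_{\pi^*}/d_\beta\|_\infty\le5/2$. Since $\mathbb E_\rho|s|\le8H$, we also get $\Lambda\le1+\log(5/2)+2\le4$.

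**The value gap.** For the original reward, $\pi^*$ is optimal everywhere, with value $\gamma^{\max(-s,0)}$. As $H\to\infty$,
$$
\rho([-2H,-H])\,\gamma^{2H}\longrightarrow\tfrac12(e^{-1/8}-e^{-1/4})e^{-2}>0.006.
$$
The modified reward in (c) changes every value by at most $1/H$. In all three parts, it therefore suffices to show that the returned policy has value $o(1)$ uniformly on $s\le-H$.

**Parts (a) and (b).** Set $\vartheta=1/4$ in (a) and $\vartheta=\sqrt{B/(2H)}$ in (b). In both cases,
$$
\gamma\,\mathbb E_{a\sim\beta}e^{\vartheta a}\le1.
$$
For (a), this follows from $e^{1/4}+e^{-1/2}<2$. For (b), it follows from $\cosh\vartheta\le1+\vartheta^2$. Hence $\gamma^je^{\vartheta s_j}$ is a supermartingale under $\beta$.

Let $x$ be a positive integer. Suppose $u\in[0,1]$ satisfies $u\le\gamma P^\beta u$ on $s<-x$. Stopping the supermartingale on first reaching $-x$ gives
$$
u(s)\le e^{\vartheta(s+x)}\qquad\text{for }s\le-x. \tag{15}
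$$

Let the evaluation routine return $u\,\mathbf 1[u>\zeta]$, and set
$$
\ell=\left\lceil\frac{\log(1/\zeta)}\vartheta\right\rceil\le\frac{2\log(1/\zeta)}\vartheta.
$$
Suppose all earlier critics vanish on $s\le-x$. At every $s<-x$, the reward, the payoff and all earlier Q values are zero. A value-weighted policy must therefore equal $\beta$ there. The next solution of (1) satisfies (15), so the next critic vanishes on $s\le-x-\ell$.

By induction, after $N$ evaluations all critics vanish on $s\le-1-N\ell$. The returned policy's value then satisfies (15) with $x=1+N\ell$. If $N\ell\le H/2$, this value is at most $e^{-\vartheta(H/2-1)}=o(1)$ on $s\le-H$. Error $1/200$ therefore requires
$$
N>\frac H{2\ell}\ge\frac{\vartheta H}{4\log(1/\zeta)},
$$
which proves both bounds.

**Part (c).** Here $\mathrm{qfil}$ always selects the better of the two moves when their values differ. We have $V^\beta(s)=\mathbb E\,r(s+X)$, where $X$ is the displacement of simple random walk at an independent geometric time. Its law is
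$$
\mathbb P(X=j)=\mathbb P(X=0)e^{-\vartheta|j|},\qquad\gamma\cosh\vartheta=1,
$$
so $\vartheta\ge H^{-1/2}$.

The increment $r(j+1)-r(j)$ is at most $1$ for $j=-1$, is zero for $j\ge0$, and is at most $-e^{j/H}/H^2$ for $j\le-2$. For large $H$ and $s\le-H/4$, it follows that
$$
V^\beta(s+1)-V^\beta(s)\le\mathbb P(X=0)\left(e^{\vartheta(s+1)}-\frac{e^{s/H}}{H^2}\right)<0.
$$
Thus $\pi_1$ moves left on $s\le-H/4$.

Suppose $\pi_k$ moves left on $s\le-x$, where $x>0$. The reward is strictly decreasing on this region, so $V^{\pi_k}$ is too. Hence $\pi_{k+1}$ moves left on $s\le-x-1$. For every $1\le k\le H/2$, the policy $\pi_k$ therefore moves left throughout $s\le-H$, where its value is at most $1/H$. ∎
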